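# The Exact Coupling-Mismatch Limit of Remote Synchronization by Detuning in a Three-Oscillator Star

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much coupling asymmetry a detuned mediator can overcome. We consider Kuramoto–Sakaguchi oscillators on a star with two peripheral nodes of equal natural frequency, coupling strengths $A_1>A_2>0$, and phase shift $\alpha\in(0,\pi/2)$. We prove that some constant detuning of the central oscillator admits remote synchronization, meaning that the peripheral phase difference stays bounded while the center drifts, if and only if
$$\frac{A_1-A_2}{A_1+A_2}<\tan\frac\alpha2 .$$
The necessity part needs no separation of time scales and follows from an exact energy identity. Below this limit, we find the best phase accuracy that remotely synchronized solutions can approach. We also find the smallest detuning that admits them, up to the coupling scale times a constant depending only on $\alpha$. Finally, we extend the existence criterion to independent strengths and phase shifts on the four directed links.

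**Index Terms**—Remote synchronization, Kuramoto–Sakaguchi oscillators, averaging, fundamental limits.

## I. Introduction

Remote synchronization occurs when oscillators lock to each other through a mediator that does not lock to them [2]. The smallest network in which it can arise is a star with two peripheral nodes, which is also a standard model of relaying between cortical areas [3] and between lasers [4]. Qin, Kawano, Anderson, and Cao [1] studied this star with Kuramoto–Sakaguchi dynamics [5]. Their Theorem 5 states that a sufficiently large detuning of the central oscillator makes remote synchronization exponentially stable for *every* phase shift in $(0,\pi/2)$. It assumes that the two coupling strengths are exactly equal. In a footnote in their Section IV-A, they report that the peripheral phase difference stays bounded in simulations with nearly equal strengths, and they leave the analysis open.

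For identical peripheral nodes, the star can be treated exactly by the Watanabe–Strogatz reduction [6], [7]. For nonidentical ones, [6] constructs uniformly rotating states and examines their stability numerically. Phase-locked states with several mediators are studied in [8]. The closest works to ours are those of Kumar and Rosenblum [9] and of von der Gracht, Nijholt, and Rink [10]. They analyze the outer phase difference in a chain of three Stuart–Landau oscillators by expanding in the coupling strength. Such expansions can establish locking when the coupling is weak relative to the detuning. They cannot exclude that a moderate detuning succeeds where a large one fails. We know of no earlier bound on the coupling mismatch that holds for all detunings.

In this paper, we prove such a bound and show that it is sharp. Throughout, the detuning is constant and the peripheral natural frequencies are equal. Let $d$ be the relative mismatch of the coupling strengths. If $d\ge\tan(\alpha/2)$, then no detuning and no initial condition produce remote synchronization. If $d<\tan(\alpha/2)$, then an explicit detuning produces it from every initial condition. Thus any mismatch $d>0$ removes exactly the interval $(0,2\arctan d\,]$ from the range of phase shifts in [1, Theorem 5].

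The value $\tan(\alpha/2)$ can be guessed from second-order averaging. Our main finding is that the averaged vector field appears as an exact factor in the derivative of an energy function of the original system. This identity also yields a sharp lower bound on the phase error. It further shows that, for fixed $\alpha$, the detuning required relative to the coupling diverges like $(\tan(\alpha/2)-d)^{-1/2}$, and it gives the leading constant.

Section II states the problem. Section III reduces the network to a planar slow-fast system and gives criteria valid for every detuning. Section IV derives the results on remote synchronization, and Section V concludes. Three technical proofs are placed in the Appendix.

*Notations*: Phases are lifted to $\mathbb R$, and $\mathbb S^1=\mathbb R/2\pi\mathbb Z$. The imaginary unit is $\mathrm i$, and a bar denotes complex conjugation. Boundedness of a solution refers to $t\ge0$, and limits along solutions are taken as $t\to\infty$.

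## II. Problem Formulation

The network of [1] is
$$
\begin{aligned}
\dot\theta_j&=\omega+A_j\sin(\theta_0-\theta_j-\alpha),\qquad j=1,2,\\
\dot\theta_0&=\omega+u+\sum_{j=1}^2A_j\sin(\theta_j-\theta_0-\alpha),
\end{aligned}\tag{1}
$$
where $\alpha\in(0,\pi/2)$ and $u\in\mathbb R$ is the detuning. We assume $A_1>A_2>0$ and set
$$
d=\frac{A_1-A_2}{A_1+A_2},\qquad R=\sqrt{A_1^2+A_2^2},\qquad m=\frac{A_1^2-A_2^2}{2A_1A_2}\cot\alpha. \tag{2}
$$
Since $m=\tan(2\arctan d)\cot\alpha$, we have $m<1$ if and only if $d<\tan(\alpha/2)$.

With unequal strengths, the set $\theta_1=\theta_2$ is not invariant. We therefore only ask for a bounded phase difference.

**Definition 1.** A solution is

- *remotely synchronized* if $\theta_1-\theta_2$ is bounded and $\theta_0-\theta_1$ is unbounded;
- *asymptotically phase locked* if both differences converge;
- *slipping* if $|\theta_1-\theta_2|\to\infty$.

Its *phase error* is $\limsup\operatorname{dist}(\theta_1-\theta_2,2\pi\mathbb Z)$.

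Note that we reserve the first term for the regime of [1, Theorem 5], in which the central oscillator is not locked.

**Example 1.** Let $\alpha=0.1$, $A_1=1+d$, and $A_2=1-d$. For $d=0$, a large positive detuning gives stable remote synchronization with zero phase error. One might expect that $d=0.04$ or $d=0.06$ can be handled by choosing $u$ suitably. We will see that the first value forces a phase error above $0.92$ rad, and that the second rules out remote synchronization altogether. △

## III. Trapped Rotations of Slow-Fast Dynamics

We first choose coordinates in which the fast angle enters only through its first harmonic. We then study all planar systems of that form.

### A. Reduced Dynamics

The reduction applies to the more general network
$$
\begin{aligned}
\dot\theta_j&=\omega+A_j\sin(\theta_0-\theta_j-\alpha_j),\qquad j=1,2,\\
\dot\theta_0&=\omega+u+\sum_{j=1}^2B_j\sin(\theta_j-\theta_0-\beta_j),
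\end{aligned}\tag{3}
$$
where $A_1>A_2>0$ and $B_j,\alpha_j,\beta_j\in\mathbb R$. Put $D=A_1^2-A_2^2$, $K_j=B_je^{\mathrm i(\alpha_j+\beta_j)}$, and $y_j=\theta_0-\theta_j-\alpha_j$. Define
$$
\phi=y_2-y_1,\qquad \chi=y_1+\arg(A_1-A_2e^{\mathrm i\phi}),\qquad \rho(\phi)=|A_1-A_2e^{\mathrm i\phi}|. \tag{4}
$$
Because $A_1>A_2$, we have $\rho>0$, and the argument is a smooth periodic function with values in $(-\pi/2,\pi/2)$. Hence $(\phi,\chi)$ are global coordinates for the phase differences, both on $\mathbb R^2$ and on the torus. For the network (1), $\phi=\theta_1-\theta_2$.

**Proposition 1.** In the coordinates (4), the network (3) becomes
$$
\dot\phi=\rho(\phi)\sin\chi,\qquad \dot\chi=u-a(\phi)\sin\chi-b(\phi)\cos\chi, \tag{5}
$$
where the real functions $a$ and $b$ are given by
$$
\rho\,(a+\mathrm ib)=(K_1+K_2e^{\mathrm i\phi})(A_1-A_2e^{-\mathrm i\phi})+D+\mathrm iA_1A_2\sin\phi. \tag{6}
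$$
△

The proof is in Appendix A. We call a solution of (5) a *trapped rotation* if $\phi$ is bounded and $\chi$ is unbounded. Trapped rotations correspond exactly to remotely synchronized solutions.

### B. Conditions Valid for Every Detuning

In the rest of this section, $\rho>0$, $a$, and $b$ are arbitrary real-analytic $2\pi$-periodic functions, and $b_{\max}=\max|b|$. The equilibria of (5) are the points where $\sin\chi=0$ and $u=b\cos\chi$. In particular, there are none if $|u|>b_{\max}$.

For large $|u|$, formal second-order averaging of (5) gives $\dot\phi=\rho a/(2u)$. This suggests that $\phi$ can be trapped only around a sign change of $a$. The next theorem shows that this is true for every $u$.

**Theorem 1.** The following statements hold for the system (5).

1. Let $a\not\equiv0$ and $u\in\mathbb R$. Every solution with bounded $\phi$ either approaches the set of equilibria or satisfies
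$$\liminf a(\phi(t))<0<\limsup a(\phi(t)). \tag{7}$$
In particular, every trapped rotation satisfies (7).

2. Let $J_+$ and $J_-$ be bounded open intervals with $a\ge0$ on $J_+$ and $a\le0$ on $J_-$. If
$$(|u|-b_{\max})\int_{J}\frac{d\phi}{\rho}>2\qquad\text{for }J=J_+\text{ and }J=J_-, \tag{8}$$
then every solution is a trapped rotation. △

### C. Preparatory Results for Proving Theorem 1

Let $E(\phi)=\exp\big(-\int_0^\phi b/\rho\big)$, and let $G$ be a primitive of $E/\rho$. On the cylinder $\mathbb R\times\mathbb S^1$, define
$$H(\phi,\chi)=E(\phi)\cos\chi+uG(\phi).$$
When $a\equiv0$, the orbit equation of (5) is linear in $\cos\chi$, and $E$ is its integrating factor. The same device integrates the classical frictionless glider equations [12].

**Proposition 2.** The function $H$ satisfies
$$
\frac{\partial H}{\partial\phi}=\frac E\rho\,(u-b\cos\chi),\qquad \dot H=E\,a\,\sin^2\chi. \tag{9}
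$$
It takes finitely many values on the equilibria in any compact set. If $a\not\equiv0$, then along a nonequilibrium solution $H$ is not constant on any time interval. △

*Proof.* The first formula follows from $E'=-Eb/\rho$ and $G'=E/\rho$. It gives
$$\dot H=E(u-b\cos\chi)\sin\chi-E\sin\chi\,(u-a\sin\chi-b\cos\chi)=Ea\sin^2\chi .$$

On each of the lines $\chi=0$ and $\chi=\pi$, the analytic function $u-b\cos\chi$ either has isolated zeros or vanishes identically. In the latter case, $H$ is constant on that line. This proves the second claim.

Suppose that $H$ is constant along a solution on some time interval. If $\sin\chi\ne0$ somewhere in it, then $\phi$ sweeps an interval on which $a=0$, contradicting analyticity. Thus $\sin\chi=0$ throughout, so $\chi$ and $\phi$ are constant and the solution is an equilibrium. ∎

### D. Proof of Theorem 1

*Statement 1.* Let $\phi$ be bounded, and let $\Omega$ be the limit set of the solution in the cylinder. It is compact and invariant. Suppose that (7) fails. Then $a\ge0$ on $\Omega$ or $a\le0$ on $\Omega$. We treat the first case; in the second, replace $H$ by $-H$. By Proposition 2, $H$ increases strictly along every nonequilibrium orbit in $\Omega$. We now use a standard argument on limit sets (cf. [13, Sec. 6]).

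If $\Omega$ contains a nonequilibrium point, then $\liminf H<\limsup H$ along the solution. Choose $h'<h$ strictly between these limits, with $h$ different from the values of $H$ at the equilibria in $\Omega$. There are intervals $[t_n,s_n]$, with $t_n\to\infty$, on which $H$ goes from $h$ to $h'$ without exceeding $h$. Since $\dot H$ is bounded along the solution, their lengths are at least some $\delta>0$.

Take a limit point of the states at the times $t_n$. It lies in $\Omega$ and has $H=h$, so it is not an equilibrium. By continuous dependence, $H\le h$ along its orbit for $0\le t\le\delta$. This contradicts the strict increase. Hence $\Omega$ consists of equilibria. In that case $\sin\chi\to0$, so $\chi$ converges and the solution is not a trapped rotation.

*Statement 2.* The substitution $(\phi,\chi)\mapsto(-\phi,-\chi)$ gives a system of the same form that satisfies the same hypothesis, with $u$ replaced by $-u$. So assume $u>b_{\max}$. Then $H$ is strictly increasing in $\phi$.

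Let $J$ be a translate of $J_+$ or $J_-$ by a multiple of $2\pi$. Choose $[\phi_1,\phi_2]\subset J$ on which (8) still holds, and put $h=H(\phi_1,0)$. The level set $H=h$ is given by $\cos\chi=c(\phi)$, where $c=(h-uG)/E$. We have $c(\phi_1)=1$ and, as long as $|c|\le1$,
$$c'=-\frac{u-bc}{\rho}\le-\frac{u-b_{\max}}{\rho}.$$
Thus $c$ reaches $-1$ before $\phi_2$. By the monotonicity of $H$ in $\phi$, the whole level set is a graph over $\chi$ contained in $J\times\mathbb S^1$.

Given an initial point, take such a graph in a translate of $J_+$ to its left, and another in a translate of $J_-$ to its right. Near the first $\dot H\ge0$, and near the second $\dot H\le0$. The solution therefore stays between them, and $\phi$ is bounded. If $\chi$ were also bounded, the Poincaré–Bendixson theorem in $\mathbb R^2$ would give an equilibrium or a closed orbit, which would enclose an equilibrium. There are none, since $u>b_{\max}$. ∎

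## IV. Remote Synchronization with Unequal Coupling Strengths

We return to the network (1), for which $K_j=A_je^{2\mathrm i\alpha}$. Put $\tau=D/\rho$ and $\sigma=2A_1A_2\sin\phi/\rho$. Then $\tau^2+\sigma^2=|A_1+A_2e^{\mathrm i\phi}|^2$, and (6) gives
$$
\begin{aligned}
a&=(1+\cos2\alpha)\,\tau-\sigma\sin2\alpha=\frac{2A_1A_2\sin2\alpha}{\rho}\,(m-\sin\phi),\\
b&=\tau\sin2\alpha+\big(\tfrac12+\cos2\alpha\big)\sigma .
\end{aligned}\tag{10}
$$
We record three consequences.

- The Cauchy–Schwarz inequality gives $b_{\max}\le(A_1+A_2)\sqrt{5/4+\cos2\alpha}<\frac32(A_1+A_2)$.
- Since $b(0)\ne b(\pi)$, the analytic function $b$ is not constant. Hence the equilibria are isolated.
- Since $\sigma/\rho$ is odd and $D/\rho^2$ is a Poisson kernel, $\int_0^{2\pi}b/\rho=2\pi\sin2\alpha$.

By the last fact, $E$ decays exponentially as $\phi\to+\infty$, and we may choose $G(\phi)=-\int_\phi^\infty E/\rho$. With this choice and $q=e^{-2\pi\sin2\alpha}<1$,
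$$
E(\phi+2\pi)=qE(\phi),\qquad H(\phi+2\pi,\chi)=qH(\phi,\chi). \tag{11}
$$

### A. The Largest Tolerable Mismatch

The following theorem is our main result.

**Theorem 2.** Consider the network (1) with $A_1>A_2>0$ and $\alpha\in(0,\pi/2)$.

1. Let $d\ge\tan(\alpha/2)$. For every $u\in\mathbb R$, every solution is asymptotically phase locked or slipping, so none is remotely synchronized. If moreover $|u|\ge\frac32(A_1+A_2)$, every solution satisfies
$$\liminf\ \operatorname{sgn}(u)\,\frac{\theta_1(t)-\theta_2(t)}{t}>0 .$$

2. Let $d<\tan(\alpha/2)$. Every solution is remotely synchronized if
$$|u|\ge\tfrac32(A_1+A_2)+\frac{R}{\arccos m}.$$

3. Let $d<\tan(\alpha/2)$. For every $u\in\mathbb R$, every remotely synchronized solution has phase error strictly greater than $\arcsin m$. △

*Proof.* 1) Here $m\ge1$, so $a\ge0$ and $H$ is nondecreasing along all solutions. If a solution is not slipping, its limit set in the cylinder is nonempty and invariant, and $H$ is constant on it. By Proposition 2, this set consists of equilibria. If the solution did not converge to a given one of them, it would have limit points on every small circle around it. This is impossible because equilibria are isolated.

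Now let $|u|\ge\frac32(A_1+A_2)$, so that there are no equilibria. From (9) and (11),
$$H(\phi,\chi)=-\int_\phi^\infty\frac{E(s)}{\rho(s)}\big(u-b(s)\cos\chi\big)\,ds .$$
Thus $uH<0$ everywhere. By (11), the function $\log|H|+\phi\sin2\alpha$ is periodic and hence bounded. It follows that
$$\operatorname{sgn}(u)\,\phi(t)\sin2\alpha=\int_0^t\frac{Ea\sin^2\chi}{|H|}\,dt'+O(1).$$
The integrand is a continuous nonnegative function on the torus. By Proposition 2, its integral over a unit time interval is positive for every initial point. By compactness, this integral has a positive lower bound, which gives the linear growth.

2) Let $\eta=\arccos m$, $J_-=(\pi/2-\eta,\pi/2+\eta)$, and $J_+=J_--\pi$. By (10), $a$ has the required signs on these intervals. On each of them, $\rho^2=R^2-2A_1A_2\cos\phi$ has mean $R^2$. Jensen's inequality gives $\int_{J_\pm}d\phi/\rho\ge2\eta/R$. So (8) holds, and Theorem 1 applies.

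3) By (7) and (10), $\limsup\sin\phi>m$, which implies the claim. ∎

Statement 2 confirms the simulations reported in [1] for large detuning. Statement 1 shows that their meaning of "nearly equal" must depend on $\alpha$: the tolerable mismatch tends to zero with the phase shift.

*Continuation of Example 1*: Since $\tan0.05<0.0501$, no detuning gives remote synchronization for $d=0.06$. For $d=0.04$, we have $m\approx0.7986$. Every solution is then remotely synchronized when $|u|\ge5.2$, but the phase error exceeds $\arcsin m\approx0.925$. For comparison, with $u=0$ the equation $b(\phi)=0$ gives a phase-locked solution with phase error about $0.011$. △

### B. The Smallest Sufficient Detuning

The formally averaged equation for (1) is
$$\dot\phi=\frac{A_1A_2\sin2\alpha}{u}\,(m-\sin\phi).$$
Its locking condition does not involve $u$, so it does not tell how much detuning is needed. The next theorem answers this question and also establishes exponential stability.

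**Theorem 3.** Consider the network (1) with $0<d<\tan(\alpha/2)$, and let
$$u_*=\frac{R}{2\arccos m}.$$

1. There is an absolute constant $C$ such that the following holds whenever $|u|\ge u_*+CR$. Every solution is remotely synchronized. On the torus of phase differences there are exactly two periodic orbits. One is exponentially stable and attracts every solution that does not lie on the other. Along the stable orbit, $\theta_1-\theta_2$ is, modulo $2\pi$, within $CR/|u|$ of $\arcsin m$ if $u>0$, and of $\pi-\arcsin m$ if $u<0$.

2. There is a constant $C_\alpha$, depending only on $\alpha$, such that no solution is remotely synchronized when $|u|<u_*-C_\alpha R$. △

Letting $u\to+\infty$ in statement 1 shows that the error bound in Theorem 2 is sharp.

**Corollary 1.** If $0<d<\tan(\alpha/2)$, the infimum of the phase error over all detunings and all remotely synchronized solutions of (1) equals $\arcsin m$. It is not attained. △

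The proof of Theorem 3 uses one result for large detunings and another for bounded ones. In the first, we take the fast angle as the time variable, as in [1]. When $\dot\chi>0$ everywhere, let $P(\psi)$ be the value of $\phi$ at $\chi=5\pi/2$ on the solution that has $\phi=\psi$ at $\chi=\pi/2$. Then $P$ is an increasing diffeomorphism of $\mathbb R$.

**Proposition 3.** There are absolute constants $U$ and $C_0$ with the following property. If $R=1$ and $u\ge U$, then $\dot\chi\ge u/2$ everywhere and
$$P(\psi)-\psi=p(\psi)\big(m-M(\psi)\big), \tag{12}$$
where $p>0$ and $M$ are smooth, $M$ is $2\pi$-periodic, and:

1. $|M(\psi)-\sin\psi|\le C_0u^{-2}$ for all $\psi$, and $M<0$ on $[7\pi/6,11\pi/6]$;
2. for some $\psi_0$ with $|\psi_0-\pi/2|\le C_0u^{-2}$, we have $M'>0$ on $[-\pi/6,\psi_0)$ and $M'<0$ on $(\psi_0,7\pi/6]$;
3. the maximum $M_0=M(\psi_0)$ lies in $(0,1)$ and satisfies $\left|\dfrac1{2\arccos M_0}-u\right|\le C_0$. △

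**Proposition 4.** Let $R=1$, and fix $\alpha\in(0,\pi/2)$ and $U>0$. There is $\eta_0>0$ such that (1) has no remotely synchronized solution when $|u|\le U$, $m<1$, and $\arccos m<\eta_0$. △

These are proved in Appendices B and C.

*Proof of Theorem 3.* Rescale time so that $R=1$. The substitution $(\chi,t,u)\mapsto(\chi+\pi,-t,-u)$ preserves (5). Changing the sign of $u$ therefore replaces $P$ by $P^{-1}$. It suffices to analyze $P$ for positive $u$.

1) Let $u\ge U$ and $u>u_*+C_0$. Proposition 3 gives $0<m<M_0$. Hence $M=m$ has exactly two roots modulo $2\pi$, namely $\psi_1\in(-\pi/6,\psi_0)$ and $\psi_2\in(\psi_0,7\pi/6)$. At a root, $P'=1-pM'$. Thus $0<P'(\psi_1)<1<P'(\psi_2)$.

By the signs in (12), every orbit of $P$ outside $\psi_2+2\pi\mathbb Z$ converges monotonically to a point of $\psi_1+2\pi\mathbb Z$. For $P^{-1}$, the two roots exchange roles. This proves the claims on synchronization and stability.

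Next, $\sin\psi_k=m+O(u^{-2})$ for $k=1,2$, and $\psi_0=\pi/2+O(u^{-2})$. Since $\arcsin$ is Hölder continuous with exponent $1/2$, we obtain
$$\psi_1=\arcsin m+O(u^{-1}),\qquad \psi_2=\pi-\arcsin m+O(u^{-1}).$$
Finally, $|d\phi/d\chi|\le2\sqrt2/u$, so $\phi$ varies by $O(u^{-1})$ along each periodic orbit. All these constants are absolute.

2) Take $U$ from Proposition 3 and the corresponding $\eta_0$ from Proposition 4. Let $C_\alpha=\max\{C_0,1/(2\eta_0)\}$, and suppose $|u|<u_*-C_\alpha$. Then $\arccos m<\eta_0$, so Proposition 4 covers the case $|u|\le U$. If $|u|>U$, Proposition 3 applied to $|u|$ gives $m>M_0$. Then $P$ has no fixed point, and all orbits of $P$ and $P^{-1}$ are unbounded. ∎

### C. Arbitrary Link Parameters

Theorem 1 also settles the existence question for the network (3). Define
$$F_0=A_1^2-A_2^2+\operatorname{Re}(A_1K_1-A_2K_2),\qquad F_1=A_1K_2-A_2\overline{K_1}.$$

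**Theorem 4.** Let $A_1>A_2>0$. The network (3) has a remotely synchronized solution for some $u\in\mathbb R$ if and only if $|F_0|<|F_1|$ or $F_0=F_1=0$. In these cases, all solutions are remotely synchronized for all sufficiently large $|u|$. △

*Proof.* The real part of (6) is $\rho a=F_0+\operatorname{Re}(F_1e^{\mathrm i\phi})$. The stated condition therefore says that $a$ changes sign or vanishes identically. If it holds, statement 2 of Theorem 1 applies for large $|u|$. Otherwise $a\not\equiv0$ and (7) is impossible, so statement 1 excludes trapped rotations for every $u$. ∎

For example, suppose that each link is reciprocal but has its own phase shift, so that $B_j=A_j$ and $\beta_j=\alpha_j\in(0,\pi/2)$. The criterion becomes
$$\big|A_1^2\cos^2\alpha_1-A_2^2\cos^2\alpha_2\big|<A_1A_2\sin(\alpha_1+\alpha_2).$$

## V. Concluding Remarks

For the three-oscillator star with equal peripheral natural frequencies and constant detuning, we have determined how far the symmetry assumption of [1] can be relaxed. Remote synchronization is possible exactly when $d<\tan(\alpha/2)$. The infimum of its phase error is $\arcsin m$, and for fixed $\alpha$ the detuning it requires is $R/(2\arccos m)+O(R)$. All three limits come from the identity (9). That identity uses the sinusoidal coupling and the fact that there are two peripheral nodes. We do not know whether averaging still gives the exact limit for larger stars or for coupling functions with higher harmonics.

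## VI. Appendix

### A. Proof of Proposition 1

We use the complex Riccati form of sinusoidally forced phase equations, as in [11]. Let $Z_j=A_je^{\mathrm iy_j}$ and $Q=K_1e^{\mathrm iy_1}+K_2e^{\mathrm iy_2}$. From (3), $\dot y_j=u-\operatorname{Im}Q-\operatorname{Im}Z_j$, and therefore
$$\dot Z_j=\mathrm i(u-\operatorname{Im}Q)Z_j-\tfrac12(Z_j^2-A_j^2).$$
Let $W=Z_1-Z_2=\rho e^{\mathrm i\chi}$ and $S=Z_1+Z_2$. Then $\dot\phi=\operatorname{Im}W=\rho\sin\chi$, and
$$\frac{\dot W}{W}=\mathrm i(u-\operatorname{Im}Q)-\frac S2+\frac D{2W}.$$
Taking imaginary parts and using $e^{\mathrm i\chi}\overline W=\rho$ gives
$$\dot\chi=u-\operatorname{Im}\left[\frac{e^{\mathrm i\chi}}{\rho}\Big(Q\overline W+\tfrac12S\overline W+\tfrac12D\Big)\right].$$
Finally,
$$Q\overline W=(K_1+K_2e^{\mathrm i\phi})(A_1-A_2e^{-\mathrm i\phi}),\qquad S\overline W=D+2\mathrm iA_1A_2\sin\phi .$$
These formulas yield (5) and (6). ∎

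### B. Proof of Proposition 3

Let $\varepsilon=1/u$. In this proof, all implied constants are absolute, and $\varepsilon$ is smaller than a suitable absolute constant.

*Step 1: uniform bounds.* Since $\rho$ can be small, we use the coordinate $\xi=\int_0^\phi d\phi'/\rho$. We regard functions of $\phi$ as functions of $\xi$ and write $\partial=d/d\xi=\rho\,d/d\phi$. As $R=1$, we have $\rho^2\le2$ and $\tau^2+\sigma^2\le2$. Direct differentiation gives
$$\partial\rho=\tfrac12\rho\sigma,\qquad \partial\tau=-\tfrac12\tau\sigma,\qquad \partial\sigma=1-\rho^2-\tfrac12\sigma^2 .$$
Hence $a$, $b$, and $\partial\log(E/\rho)=-b-\sigma/2$ are $O(1)$, together with their $\xi$-derivatives of any fixed order.

Let $g=\sin\phi$. Then $\partial g=\rho\cos\phi$, and induction gives $\partial^kg=O(\rho)$ for each fixed $k\ge1$. Also, $\rho$ changes by a bounded factor on any $\xi$-interval of length one.

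*Step 2: the return map.* For small $\varepsilon$, we have $\dot\chi\ge u/2$ and
$$\frac{d\xi}{d\chi}=\frac{\varepsilon\sin\chi}{1-\varepsilon a\sin\chi-\varepsilon b\cos\chi}=\varepsilon\sin\chi+\varepsilon^2f(\xi,\chi,\varepsilon),$$
where $f$, $\partial f$, and $\partial^2f$ are $O(1)$. Let $s$ be the value of $\xi$ that corresponds to $\phi=\psi$. Write $O_2(\cdot)$ for a bound that holds for a function and its first two $s$-derivatives. On $I=[\pi/2,5\pi/2]$, the variational equations and Grönwall's inequality show that the solution starting at $s$ satisfies
$$\xi(\chi,s)=s-\varepsilon\cos\chi+O_2(\varepsilon^2). \tag{13}$$

At both ends of $I$ we have $H=uG$. By (9) and (10), the increment of $uG$ equals
$$2\varepsilon A_1A_2\sin2\alpha\,\frac{E(s)}{\rho(s)}\int_I\big(m-g(\xi)\big)\,w\sin^2\chi\,d\chi,$$
where
$$w=\frac{(E/\rho)(\xi)}{(E/\rho)(s)}\cdot\frac1{1-\varepsilon a(\xi)\sin\chi-\varepsilon b(\xi)\cos\chi}=1+O_2(\varepsilon).$$
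Since $G'>0$, this increment is also $P(\psi)-\psi$ times a smooth positive function. We obtain (12) with
$$M=\frac{\int_I g(\xi)\,w\sin^2\chi\,d\chi}{\int_I w\sin^2\chi\,d\chi}. \tag{14}$$
By (11), $M$ is $2\pi$-periodic in $\psi$.

*Step 3: the shape of $M$.* Taylor's formula, (13), and Step 1 give
$$g(\xi)-g(s)=-\varepsilon\cos\chi\;\partial g(s)+O_2\big(\varepsilon^2\rho(s)\big).$$
Since $\int_I\cos\chi\sin^2\chi\,d\chi=0$ and $\partial g(s)=O_2(\rho(s))$, it follows that $M-g(s)=O_2(\varepsilon^2\rho(s))$. Using $d/d\psi=\rho^{-1}d/ds$, we get
$$M=\sin\psi+O(\varepsilon^2),\qquad M'=\cos\psi+O(\varepsilon^2)$$
for all $\psi$. This proves statement 1.

On $[\pi/6,5\pi/6]$, we have $\rho\ge A_1\sin\psi\ge1/(2\sqrt2)$. So $M''=-\sin\psi+O(\varepsilon^2)<0$ there. Moreover, $M'>0$ on $[-\pi/6,\pi/6]$ and $M'<0$ on $[5\pi/6,7\pi/6]$. Thus $M'$ has a unique zero $\psi_0$ in $[-\pi/6,7\pi/6]$, and $\cos\psi_0=O(\varepsilon^2)$. This proves statement 2.

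*Step 4: the maximum.* Since $\rho=1$ at $\phi=\pi/2$, (13) shows that the solution starting at $\psi_0$ has $\phi=\pi/2-\varepsilon\cos\chi+O(\varepsilon^2)$. Substituting into (14) gives
$$1-M_0=\frac{\varepsilon^2}{2}\,\frac{\int_I\cos^2\chi\sin^2\chi\,d\chi}{\int_I\sin^2\chi\,d\chi}+O(\varepsilon^3)=\frac{\varepsilon^2}{8}+O(\varepsilon^3).$$
Hence $2\arccos M_0=\varepsilon+O(\varepsilon^2)$, which proves statement 3. ∎

### C. Proof of Proposition 4

For $R=1$ and fixed $\alpha$, the vector field (5) depends continuously on $(m,u)\in(0,\infty)\times\mathbb R$, uniformly on the torus. By compactness of $[-U,U]$, it suffices to show that each point $(1,u_0)$ has a neighborhood in which there are no trapped rotations.

*Step 1: a strict Lyapunov function.* Let $X_0$ be the vector field at $(1,u_0)$ and $\Phi_t$ its flow on the cylinder. Let $E$ and $H$ be the corresponding functions, normalized as in (11). Define
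$$V=\int_0^1H\circ\Phi_t\,dt .$$
The derivative of $V$ along $X_0$ is $X_0V=H\circ\Phi_1-H$. Since $a\ge0$ at $m=1$, Proposition 2 shows that it is positive except at equilibria. Also, $V(\phi+2\pi,\chi)=qV(\phi,\chi)$, so $\nabla V/E$ is a function on the torus.

Let $N_r$ be the union of the open discs of radius $r$ around the equilibria of $X_0$; it may be empty. For each $r>0$, compactness of the torus gives
$$XV\ge\tfrac12X_0V>0\quad\text{outside }N_r \tag{15}$$
for every periodic vector field $X$ sufficiently close to $X_0$.

There are finitely many equilibria per period, and $\nabla V$ is multiplied by $q<1$ from one period to the next. Summing a geometric series, we find a constant $C'$ such that, for $r\le1$,
$$V\big(N_r\cap\{\phi>0\}\big)\ \text{has Lebesgue measure at most }C'r. \tag{16}$$

*Step 2: choice of constants.* Fix $r_0\in(0,1/2)$ so that the discs of $N_{2r_0}$ have disjoint closures. Let $B=1+\max|X_0|$ and
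$$c=\frac{r_0}{2B}\,\min\big\{X_0V(\phi,\chi):\ 0\le\phi\le11,\ (\phi,\chi)\notin N_{r_0}\big\}>0 .$$
Choose $r\le r_0$ with $C'r<c/2$. Let $X$ be close enough to $X_0$ that $|X|\le B$ and (15) holds.

*Step 3: contradiction.* Suppose that $X$ has a trapped rotation. Shift $\phi$ by a multiple of $2\pi$ so that $\liminf\phi\in[1,1+2\pi)$. Then $\phi>0$ from some time on, and $\phi<8$ at arbitrarily late times. Since $\chi$ is unbounded, the solution leaves every disc of $N_{2r_0}$ that it enters. So it lies in $\{0<\phi\le10\}\setminus N_{2r_0}$ at arbitrarily late times.

After each such time, it remains in $\{0<\phi\le11\}\setminus N_{r_0}$ for a duration $r_0/B$. During that interval, $V$ increases by at least $c$. Since $V$ is bounded along the solution, $\limsup V-\liminf V\ge c$. There is therefore a time interval, on which $\phi>0$, over which $V$ drops by at least $c/2$.

At the first time in that interval at which $V$ reaches a given intermediate value, $\dot V\le0$. By (15), the solution is then in $N_r$. Thus $V(N_r\cap\{\phi>0\})$ contains an interval of length $c/2$, which contradicts (16). ∎
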